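# Exceeding the Gilbert–Varshamov Bound for Symbol-Pair Codes over Fields of Size at Least 13 and for Binary $b$-Symbol Codes with Even $b\ge 18$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $b$-symbol read channel reports every window of $b$ consecutive stored symbols, and $b=2$ gives the symbol-pair read channel. We show that the asymptotic Gilbert–Varshamov (GV) bound for these channels can be exceeded. On an interval of relative distances and for infinitely many lengths, there are linear codes with exponentially more codewords than the bound provides. This holds in the pair metric over every finite field with at least 13 elements. It also holds in the $b$-symbol metric over every finite field, including the binary field, for every even $b\ge18$. At the corresponding rates and at low noise, such codes exceed the expurgated error exponent. In the pair metric, any fixed relative distance in $(0,1)$ is covered once the field is large enough. The codes come from a random ensemble of algebraic geometry codes. The binary pair metric is not covered.

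## I. Introduction

A storage device whose reader cannot resolve single symbols returns overlapping groups of symbols. Cassuto and Blaum [1] modeled this by the *symbol-pair read channel* and showed that the pair distance of a code determines how many faulty reads it corrects. Yaakobi, Bruck and Siegel [2] extended the model to windows of $b$ symbols. The basic question is how large the rate of a code can be when a given fraction of the reads must be corrected.

Cassuto and Litsyn [3] derived the asymptotic GV bound for the pair metric, and Song and Fujiwara [4] treated longer windows. Liu, Xing and Yuan [5] proved that the GV curve is the limit of list decoding in the pair metric. Chee et al. [6] gave a Singleton bound, and Elishco, Gabrys and Yaakobi [7] gave further bounds and constructions. Horii, Matsushima and Hirasawa [8] considered independent random pair errors. They relaxed maximum-likelihood (ML) decoding to a linear program and bounded the pair distance of random LDPC codes. To our knowledge, no codes of rate above the asymptotic GV bound were known for any fixed alphabet and fixed $b\ge2$.

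In the Hamming metric, Tsfasman, Vlăduţ and Zink [9] exceeded the GV bound over square fields of size $q\ge49$ with algebraic geometry (AG) codes. For binary codes, the published improvements that we know of gain only a polynomial factor in size, as in [10]. The theorem of [9] does not transfer directly to the pair metric, where random codes are much stronger. They come within $1/(\sqrt q\ln q)$ of the Singleton bound, while the AG guarantee over $\mathbb F_q$ is at best $1/(\sqrt q-1)$. An AG code over $\mathbb F_{q^2}$ has a smaller gap, but it controls only every second pair. Its worst-case conversion to pair distance loses a quarter of the relative distance.

We show that controlling one window in every $b$ is nevertheless enough. Our results, for linear codes over $\mathbb F_q$ and infinitely many lengths, are the following.

- The GV rate is exceeded on an interval of relative distances when $b=2$ and $q\ge13$, and for every $q$ when $b\ge18$ is even (Theorem 3).
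- For $b=2$ and any fixed relative distance $\delta\in(0,1)$, the rate gain is at least $(4\sqrt{\delta(1-\delta)}-o(1))/(\sqrt q\ln^3q)$ as $q\to\infty$ (Theorem 4).
- At the rates covered by these results, the expurgated exponent is not the best error exponent when the noise is low (Theorem 5).
- For $b=2$, fixed $\delta\in[3/4,1)$ and large $q$, codes above the GV bound can be decoded from fewer than $\delta n/2$ pair errors in polynomial time, given precomputed data of polynomial size (Theorem 6).

The idea is to write a random AG code over $\mathbb F_{q^b}$ in $q$-ary form. No word is appreciably more likely to lie in this code than in a random linear code, and words with many zero AG symbols are suppressed. The words that limit a random linear code have shift-invariant statistics, so their fraction of zero windows is the same in all $b$ alignments. A constraint on one alignment therefore suppresses them. The other words of the same weight are unbalanced among the alignments, and there are exponentially fewer of those. For long windows, the method succeeds because
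$$\ln q<\sqrt q-1/\sqrt q ,$$
which is true even for $q=2$.

Averaging over divisor classes is due to Vlăduţ [11]; see also Xing [12]. Katsman, Tsfasman and Vlăduţ [13] used AG codes to improve error exponents of memoryless channels with large alphabets. Randomizing the coordinates of an algebraic code goes back at least to Thommesen [14]. What is new here is the use of this ensemble to break the shift symmetry of an overlapping-window metric, and the bounds that follow.

Section II fixes notation. Section III describes the codes and proves a general bound, and Section IV analyzes that bound. Section V concludes. Two lemmas are proved in the appendices.

## II. Preliminaries

Let $q$ be a prime power, $b\ge2$ and $Q=q^b$. For $\boldsymbol x\in\mathbb F_q^n$, the $i$th window is $(x_i,\ldots,x_{i+b-1})$, with indices modulo $n$. The $b$-symbol weight $W(\boldsymbol x)$ is the number of nonzero windows. The $b$-symbol distance of a linear code is the least weight of a nonzero codeword.

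Let $k(n,\delta)$ be the largest dimension of a linear code of length $n$ and $b$-symbol distance at least $\delta n$. Let $V(n,\delta)$ be the number of words of weight at most $\delta n$. Define
$$R_{q,b}(\delta)=\limsup_{n\to\infty}\frac{k(n,\delta)}n,\qquad R_{\rm GV}(\delta)=1-\lim_{n\to\infty}\frac{\log_qV(n,\delta)}n .$$
The GV and Singleton bounds state that $R_{\rm GV}(\delta)\le R_{q,b}(\delta)\le1-\delta$.

We count words by transfer matrices. Each window $(a_1,\ldots,a_b)$ is an edge from $(a_1,\ldots,a_{b-1})$ to $(a_2,\ldots,a_b)$ in the de Bruijn graph on $\mathbb F_q^{b-1}$. For $z,y>0$, let $T_{z,y}$ be the adjacency matrix in which the zero window has weight $y$ and all other windows have weight $z$. Put $T_z=T_{z,1}$. The matrix $T_z^{b-1}$ is entrywise positive. Define
$$\lambda(z)=\text{Perron root of }T_z,\qquad \Lambda(z,y)=\big(\text{Perron root of }T_{z,y}T_z^{b-1}\big)^{1/b}.$$
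Both roots are simple, so these functions are analytic, and $\Lambda(z,1)=\lambda(z)$.

When $n=bN$, we call the $N$ windows that start at multiples of $b$ *blocks*. Let $s(\boldsymbol x)$ be the number of zero blocks. Words correspond to closed walks, so
$$\sum_{\boldsymbol x\in\mathbb F_q^n}z^{W(\boldsymbol x)}y^{s(\boldsymbol x)}=\operatorname{tr}\big[(T_{z,y}T_z^{b-1})^N\big]=(1+o(1))\Lambda(z,y)^n. \tag{1}$$

Put $\omega(z)=z\lambda'(z)/\lambda(z)$. Let $\boldsymbol l,\boldsymbol r$ be left and right Perron vectors of $T_z$ with $\boldsymbol l^{\mathsf T}\boldsymbol r=1$, and let $J=\partial T_{z,y}/\partial y$. Since $z\,dT_z/dz=T_z-J$, the formula for the derivative of a simple eigenvalue gives
$$\boldsymbol l^{\mathsf T}J\boldsymbol r=\lambda(z)(1-\omega(z)). \tag{2}$$

**Lemma 1.** *For $0<z<1$, $\lambda(z)$ is the unique solution $\lambda>\max\{1,qz\}$ of*
$$(\lambda-1)(\lambda-qz)\lambda^{b-1}=(q-1)z^b(1-z). \tag{3}$$
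*The function $\omega$ is an increasing bijection from $(0,1)$ to $(0,1-1/Q)$. For $0<\delta<1-1/Q$,*
$$R_{\rm GV}(\delta)=\max_{0<z\le1}\{1+\delta\log_qz-\log_q\lambda(z)\}>0. \tag{4}$$
*The expression in braces is concave in $\ln z$ and is maximal where $\omega(z)=\delta$.*

*Proof.* See Appendix A. ∎

We use the following facts about function fields, all found in [15]. Let $F$ have full constant field $\mathbb F_Q$, genus $g$ and class number $h$. There are $h$ divisor classes of each degree, and $\dim\mathcal L(D)\ge\deg D+1-g$. For $0\le t<1/Q$,
$$Z(t)=\sum_{G\ge0}t^{\deg G}=\prod_P\frac1{1-t^{\deg P}}=\frac{L(t)}{(1-t)(1-Qt)}, \tag{5}$$
where $G$ runs over effective divisors and $P$ over places. Here $L(t)=\prod_{j=1}^{2g}(1-\alpha_jt)$ with $|\alpha_j|=\sqrt Q$, and $L(1/Q)=hQ^{-g}$.

Let $A(Q)>0$ be Ihara's constant and put $\gamma=1/A(Q)$. There is a sequence of such fields with $N\to\infty$ rational places and $g/N\to\gamma$. If $Q$ is a square, then $\gamma=1/(\sqrt Q-1)$.

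## III. Algebraic geometry codes for $b$-symbol read channels

Take a field from this sequence, with rational places $P_1,\ldots,P_N$, and fix an integer $d$. In each divisor class of degree $d$, fix a representative whose support avoids these places. This is possible by the approximation theorem. The code is obtained in three steps.

1. Choose one of the $h$ representatives $D$ uniformly at random.
2. Independently choose uniform $v_1,\ldots,v_N\in\mathbb F_Q^*$, and for $f\in\mathcal L(D)$ put $\operatorname{ev}(f)=(v_1f(P_1),\ldots,v_Nf(P_N))$.
3. Expand each coordinate in a fixed basis of $\mathbb F_Q$ over $\mathbb F_q$, so that it becomes one block.

The image of $\operatorname{ev}$ is an $\mathbb F_q$-linear code $\mathcal C$ of length $n=bN$. For $\theta\ge0$, set
$$u_\theta=e^{-b\theta},\qquad y_\theta=\frac{(Q-1)u_\theta}{Q-u_\theta}.$$

**Theorem 1.** *Let $0<z<1$ and $\theta,R,\delta>0$ satisfy*
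$$\Phi:=(R-1)\ln q+(R+\gamma)\theta+\ln\Lambda(z,y_\theta)-\delta\ln z<0, \tag{6}$$
*and take $d=g+\lceil RN\rceil$. With probability $1-e^{-\Omega(n)}$, the code $\mathcal C$ has rate at least $R$ and*
$$\sum_{\boldsymbol x\in\mathcal C\setminus\{\boldsymbol 0\}}z^{W(\boldsymbol x)}<z^{\delta n}. \tag{7}$$
*Its $b$-symbol distance then exceeds $\delta n$. Consequently, for all $0<z<1$ and $\theta>0$,*
$$R_{q,b}(\delta)\ge\frac{\ln q+\delta\ln z-\ln\Lambda(z,y_\theta)-\gamma\theta}{\ln q+\theta}. \tag{8}$$

As $\theta\to0$, (8) becomes the GV bound (4). The proof rests on the following estimate, which is a form of the averaging in [11].

**Lemma 2.** *Suppose that $u_\theta\le1-1/N$. For every $\boldsymbol x\in\mathbb F_q^n$, including $\boldsymbol x=\boldsymbol 0$,*
$$\mathbb E\,\big|\{f\in\mathcal L(D)\setminus\{0\}:\operatorname{ev}(f)=\boldsymbol x\}\big|\le QNe^{1+2g/N}\,Q^{d-g-N}\,u_\theta^{-d}\,y_\theta^{s(\boldsymbol x)}.$$

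*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Let
$$X=\sum_{f\in\mathcal L(D)\setminus\{0\}}z^{W(\operatorname{ev}(f))}.$$
Since $\theta>0$, Lemma 2 applies for large $N$. Multiply it by $z^{W(\boldsymbol x)}$, sum over $\boldsymbol x$, and use (1). As $(d-g)/N\to R$ and $d/N\to R+\gamma$, we get
$$\mathbb EX\le z^{\delta n}e^{n(\Phi+o(1))}.$$
By Markov's inequality, $X<z^{\delta n}$ with probability $1-e^{-\Omega(n)}$.

Suppose this event occurs. A nonzero $f$ with $\operatorname{ev}(f)=\boldsymbol 0$ would contribute $1$ to $X$, so $\operatorname{ev}$ is injective. Hence $\dim_{\mathbb F_q}\mathcal C\ge b(d+1-g)\ge Rn$, and (7) holds. Every term of (7) is below $z^{\delta n}$, which gives the distance. Finally, (6) holds exactly when $R$ is smaller than the right side of (8). ∎

## IV. Analysis of the codes

### A. A Criterion for Exceeding the GV Bound

**Theorem 2.** *If $0<\delta<1-1/Q$ and*
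$$1-\delta-R_{\rm GV}(\delta)+\frac{1-\delta}{Q-1}>\gamma, \tag{9}$$
*then $R_{q,b}(\delta)>R_{\rm GV}(\delta)$.*

*Proof.* Choose $z$ with $\omega(z)=\delta$, put $R=R_{\rm GV}(\delta)$, and regard $\Phi$ as a function of $\theta$. Lemma 1 gives $\Phi(0)=0$.

By (2), the derivative of the Perron root of $T_{z,y}T_z^{b-1}$ with respect to $y$, at $y=1$, is
$$\boldsymbol l^{\mathsf T}JT_z^{b-1}\boldsymbol r=\lambda(z)^b(1-\delta).$$
Thus $\partial_y\ln\Lambda(z,1)=(1-\delta)/b$. The derivative of $y_\theta$ at $\theta=0$ is $-bQ/(Q-1)$. Therefore
$$\Phi'(0)=R+\gamma-(1-\delta)\frac Q{Q-1},$$
which is negative by (9). So $\Phi<0$ for some $\theta>0$. It stays negative when $R$ and $\delta$ are increased slightly, and Theorem 1 applies. ∎

### B. Small Alphabets

Define
$$S_q=\frac{\sqrt q-1/\sqrt q}{\ln q}.$$
With $\xi=\frac12\ln q$ we have $S_q=\sinh\xi/\xi$, so $S_q$ exceeds $1$ and increases with $q$.

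**Theorem 3.** *Let $b$ be even and suppose that $q\ge q_0$ and $b\ge b_0$ for one of the pairs*
$$(q_0,b_0)=(2,18),\ (3,10),\ (5,6),\ (7,4),\ (13,2).$$
*Then (9) holds on a nonempty open interval of values of $\delta$, and $R_{q,b}(\delta)>R_{\rm GV}(\delta)$ on that interval.*

*Proof.* Let $\sigma=q^{b/2}$, so that $\gamma=1/(\sigma-1)<1$. Put $\lambda_*=\lambda(1/q)$ and $\delta_*=\omega(1/q)$. Lemma 1 gives
$$1-\delta_*-R_{\rm GV}(\delta_*)=\log_q\lambda_*,\qquad(\lambda_*-1)\lambda_*^{(b-1)/2}=\frac{2\sinh\xi}\sigma. \tag{10}$$
By continuity it suffices to prove (9) at $\delta_*$. This follows if $\lambda_*\ge q^\gamma$.

The function $(\lambda-1)\lambda^{(b-1)/2}$ increases for $\lambda\ge1$, and at $\lambda=q^\gamma$ it equals $2\sigma^\gamma\sinh(\gamma\xi)$. Write $\varphi(x)=\ln(\sinh x/x)$. Then $\lambda_*\ge q^\gamma$ is equivalent to
$$\ln(\gamma\sigma^{1+\gamma})+\varphi(\gamma\xi)\le\varphi(\xi).$$
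Since $\gamma\sigma=1+\gamma$, the first term is at most $\gamma(1+\ln\sigma)$. Also $\varphi(0)=0$ and $\varphi''(x)=x^{-2}-\sinh^{-2}x>0$, so $\varphi(\gamma\xi)\le\gamma\varphi(\xi)$. Hence a sufficient condition is
$$\frac{1+\ln\sigma}{\sigma-2}\le\ln S_q. \tag{11}$$
The left side decreases with $\sigma$ and the right side increases with $q$. The following rounded values therefore settle every case except $(q,b)=(13,2)$.

| $q$ | $b$ | $\sigma$ | left side of (11) | $\ln S_q$ |
|---|---|---|---|---|
| 2 | 18 | 512 | 0.0142 | 0.0199 |
| 3 | 10 | 243 | 0.0269 | 0.0498 |
| 5 | 6 | 125 | 0.0474 | 0.1057 |
| 7 | 4 | 49 | 0.1041 | 0.1531 |
| 16 | 2 | 16 | 0.2695 | 0.3020 |

For $(q,b)=(13,2)$, equation (3) gives $\lambda_*=16/13$. Logarithmic differentiation of (3) gives
$$\frac{\omega\lambda}{\lambda-1}+\frac{\omega\lambda-qz}{\lambda-qz}+(b-1)\omega=b-\frac z{1-z},$$
so $\delta_*=15/28$. The left side of (9) is then
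$$\log_{13}\frac{16}{13}+\frac{13}{28\cdot168}>0.0809+0.0027>\frac1{12}=\gamma. \qquad∎$$

Equations (4) and (10) also justify the comparison made in the introduction. For every $q$ and $b\ge2$ they give $\lambda_*-1<q^{-1/2}$, and hence $1-\delta-R_{\rm GV}(\delta)<1/(\sqrt q\ln q)$.

### C. Range and Size of the Gain

**Theorem 4.** *Fix $\delta\in(0,1)$ and put $c=\sqrt{\delta(1-\delta)}$.*

*(a) Let $b=2$ and let $q\to\infty$ through prime powers. Then*
$$R_{\rm GV}(\delta)=1-\delta-\frac{2c}{\sqrt q\ln q}+O\!\left(\frac1{q\ln q}\right),\qquad R_{q,2}(\delta)\ge R_{\rm GV}(\delta)+\frac{4c-o(1)}{\sqrt q\,\ln^3q},$$
*and (9) holds for all sufficiently large $q$.*

*(b) Let $q$ be fixed and suppose that $2cS_q>1$. Then (9) holds for all sufficiently large even $b$. For binary codes this includes every $\delta\in[0.41,0.59]$.*

*Proof.* For $\kappa>0$ define
$$\psi_\kappa(a)=\tfrac12\left(a+\sqrt{a^2+4\kappa^2}\right)-\delta a .$$
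This function is strictly convex. Its minimum is $2c\kappa$, attained at $a=\kappa(2\delta-1)/c$. The estimates below are uniform for $a$ in a fixed bounded interval and $0\le\theta\le1$.

(a) Put $\varepsilon=q^{-1/2}$, $\eta=e^{-\theta}$ and $z=\eta(1+a\varepsilon)/q$. The vectors that are constant on $\mathbb F_q^*$ form an invariant subspace for every $T_{z,y}$. It contains positive vectors, so Perron roots can be computed on it. After a diagonal change of basis that does not depend on $y$, the restriction is
$$\begin{pmatrix}y&z\sqrt{q-1}\\ z\sqrt{q-1}&(q-1)z\end{pmatrix}=\begin{pmatrix}y&\varepsilon\eta\\ \varepsilon\eta&\eta(1+a\varepsilon)\end{pmatrix}+O(\varepsilon^2).$$
Since $y_\theta=\eta^2+O(q^{-2})$, the restriction of $T_{z,y_\theta}T_z$ is
$$\eta^2\left[I+\varepsilon\begin{pmatrix}0&1+\eta\\1+\eta^{-1}&2a\end{pmatrix}+O(\varepsilon^2)\right].$$
The inner matrix has eigenvalues $a\pm\sqrt{a^2+4\kappa^2}$, where $\kappa=\cosh(\theta/2)$. They differ by at least $4$, so
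$$\ln\Lambda(z,y_\theta)=-\theta+\tfrac\varepsilon2\left(a+\sqrt{a^2+4\kappa^2}\right)+O(\varepsilon^2).$$
As $\gamma=1/(q-1)=O(\varepsilon^2)$, the right side of (8) equals
$$1-\delta-\frac{\varepsilon\psi_\kappa(a)+O(\varepsilon^2)}{\ln q+\theta}. \tag{12}$$

At $\theta=0$, (12) is the expression maximized in (4). Let $a_*$ minimize $\psi_1$. For large $q$, the expression is larger at $a_*$ than at $a_*\pm1$. By concavity in $\ln z$, its global maximum lies between those two points. This proves the formula for $R_{\rm GV}$, and (9) follows because $\gamma=O(1/q)$.

Now take $\theta=4/\ln q$ and let $a$ minimize $\psi_\kappa$. Then
$$\frac{\cosh(\theta/2)}{\ln q+\theta}=\frac1{\ln q}\left(1-\frac2{\ln^2q}+O(\ln^{-4}q)\right).$$
Substituting in (12) gives the stated gain.

(b) Put $\varepsilon=(q-1)q^{-(b+1)/2}$, $z=(1+a\varepsilon)/q$ and $\lambda(z)=1+\mu\varepsilon$, where $\mu>\max\{0,a\}$. Since $b\varepsilon\to0$, equation (3) becomes
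$$\mu(\mu-a)\lambda(z)^{b-1}=1+o(1).$$
Hence $\mu$ is bounded, $\lambda(z)^{b-1}\to1$, and $\mu=\frac12(a+\sqrt{a^2+4})+o(1)$. The expression in (4) is thus $1-\delta-\varepsilon(\psi_1(a)+o(1))/\ln q$. The concavity argument from (a) gives
$$1-\delta-R_{\rm GV}(\delta)=\frac{(2c+o(1))\varepsilon}{\ln q}=(2cS_q+o(1))\,q^{-b/2}.$$
For even $b$ we have $\gamma=(1+o(1))q^{-b/2}$, which proves (9). Finally, $S_2>1.02$, and $2c>0.983$ on $[0.41,0.59]$. ∎

The gain in rate is small, although it multiplies the size of the code by an exponential factor. For example, take $q=256$, $b=2$ and $\delta=1/2$. Then $R_{\rm GV}\approx0.4894$, while (8) with $z=0.00256$ and $\theta=0.42$ gives approximately $0.4897$. The Singleton bound is $0.5$.

### D. Error Probability of ML Decoding

We use the channel of [8], extended to general $q$ and $b$. Windows are read independently. A read is correct with probability $1-p$ and takes each of the other $Q-1$ values with probability $p/(Q-1)$. Any two distinct windows have Bhattacharyya coefficient
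$$\beta=2\sqrt{\frac{p(1-p)}{Q-1}}+\frac{(Q-2)p}{Q-1},$$
which tends to $0$ with $p$. Gallager's expurgated exponent [16], optimized over all distributions $\nu$ on $\mathbb F_q^n$, is
$$E_{\rm ex}(R)=\sup_{\rho\ge1}\ \limsup_{n\to\infty}\ \max_\nu\left\{-\frac\rho n\ln\sum_{\boldsymbol x,\boldsymbol x'}\nu(\boldsymbol x)\nu(\boldsymbol x')\beta^{W(\boldsymbol x-\boldsymbol x')/\rho}-\rho R\ln q\right\}.$$

**Theorem 5.** *Let $\delta$ satisfy the hypotheses of Theorem 2, and put $R=R_{\rm GV}(\delta)$. There are $\delta_1>\delta$, $p_0>0$ and linear codes of rate at least $R$ and unbounded length $n$ such that, for all $0<p\le p_0$,*
$$E_{\rm ex}(R)=\delta\ln(1/\beta)\qquad\text{and}\qquad\Pr[\text{ML error}]\le e^{-n\delta_1\ln(1/\beta)}.$$

*Proof.* Let $\omega(z)=\delta$, and choose $p_0$ so that $\beta\le z$ for $p\le p_0$. The proof of Theorem 2 gives $\delta_1>\delta$ and codes of rate at least $R$ that satisfy (7) with $\delta_1$ in place of $\delta$. Their nonzero words have weight above $\delta_1n$. The union–Bhattacharyya bound therefore gives
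$$\Pr[\text{ML error}]\le\sum_{\boldsymbol x\in\mathcal C\setminus\{\boldsymbol 0\}}\beta^{W(\boldsymbol x)}\le(\beta/z)^{\delta_1n}\sum_{\boldsymbol x\in\mathcal C\setminus\{\boldsymbol 0\}}z^{W(\boldsymbol x)}\le\beta^{\delta_1n}.$$

We evaluate $E_{\rm ex}$ by a positivity argument, as Jelinek [17] did for memoryless channels. Put $\zeta=\beta^{1/\rho}$. Mark each window independently with probability $1-\zeta$, and let $U$ be the set of coordinates covered by marked windows. Then $\zeta^{W(\boldsymbol x-\boldsymbol x')}$ is the probability that $\boldsymbol x$ and $\boldsymbol x'$ agree on $U$.

For fixed $U$, two independent samples from $\nu$ agree on $U$ with probability at least $q^{-|U|}$, with equality for uniform $\nu$. So the uniform distribution is optimal, and
$$E_{\rm ex}(R)=\sup_{\rho\ge1}\rho\big[(1-R)\ln q-\ln\lambda(\zeta)\big].$$
By (4), the bracket is at most $-\delta\ln\zeta$, with equality at $\zeta=z$. That choice corresponds to $\rho=\ln\beta/\ln z\ge1$. Hence $E_{\rm ex}(R)=\delta\ln(1/\beta)$. ∎

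### E. Efficient Decoding at Large Pair Distance

We use the Guruswami–Sudan algorithm [18]; see [19] for arbitrary divisors. Consider AG codes over a fixed field with $g=O(N)$ and $d/N\to d_0<1$, and fix $\tau<1-\sqrt{d_0}$. The algorithm lists all codewords within Hamming distance $\tau N$ of a given word in polynomial time. It uses precomputed data of polynomial size that depend only on the code.

**Theorem 6.** *Let $b=2$, fix $\delta\in[3/4,1)$, and let $q$ be a sufficiently large prime power. There is $R>R_{\rm GV}(\delta)$ such that, for infinitely many $n$, some linear code of rate at least $R$ has pair distance above $\delta n$ and can be decoded from fewer than $\delta n/2$ pair errors in polynomial time, given such precomputed data.*

*Proof.* Take $z$ and $\theta$ as in the proof of Theorem 4(a), and choose $R$ strictly between $R_{\rm GV}(\delta)$ and (12). For large $q$ we have $R+\gamma<1-\delta$. The codes of Theorem 1 have $d_0=R+\gamma$. Since $\delta\ge3/4$,
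$$1-\sqrt{d_0}>1-\sqrt{1-\delta}\ge2\delta/3 .$$

Let $e_0$ and $e_1$ count the errors among the reads at even and odd positions, so that $e_0+e_1<\delta N$. The even reads give an estimate of the codeword with $e_0$ wrong blocks. The odd reads also cover every coordinate once, and give an estimate with at most $2e_1$ wrong blocks. We have
$$\min\{e_0,2e_1\}\le\tfrac23(e_0+e_1)<\tfrac23\delta N .$$
Divide out the multipliers $v_j$ and list decode both estimates with $\tau=2\delta/3$. One of the lists contains the stored codeword. By the distance bound, it is the only codeword that disagrees with fewer than $\delta n/2$ reads, so it can be selected. ∎

## V. Conclusion

Random codes are not asymptotically optimal for symbol-pair read channels over fields with at least 13 elements. The same is true for binary $b$-symbol read channels with even $b\ge18$. On an interval of rates, a random AG code that controls one alignment of the windows has a larger relative distance and, at low noise, a larger error exponent.

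Several questions remain. Our argument does not reach the binary pair metric, and Theorem 3 does not treat odd window lengths. The codes are chosen at random, so an explicit construction would be of interest, as would an efficient decoder for $\delta<3/4$. It is also open whether the gap to the Singleton bound in the pair metric can be made of smaller order than $1/(\sqrt q\ln q)$.

## Appendix A: Proof of Lemma 1

On $\lambda\ge\max\{1,qz\}$, the left side of (3) increases from $0$ to infinity. So (3) has a unique solution $\lambda$ there. Put $v=z/\lambda$ and define positive numbers
$$r_{b-1}=\frac{(q-1)z}{\lambda-1},\qquad r_j=v(r_{j+1}+q-1)\quad(0\le j\le b-2).$$
Then $r_0=(q-1)(v+\cdots+v^{b-1})+(q-1)v^b\lambda/(\lambda-1)$, and so
$$(1-v)(\lambda-1)(1-r_0)=(1-qv)(\lambda-1)-(q-1)v^b(1-z).$$
The right side vanishes by (3), so $r_0=1$. Consequently,
$$\lambda r_j=zr_{j+1}+(q-1)zr_0\quad(j\le b-2),\qquad\lambda r_{b-1}=r_{b-1}+(q-1)zr_0.$$
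Assign the value $r_j$ to every vertex of the de Bruijn graph with exactly $j$ trailing zeros. These equations say that the resulting positive vector is a right eigenvector of $T_z$ with eigenvalue $\lambda$. Thus $\lambda=\lambda(z)$.

Next, $\sum_{\boldsymbol x}z^{W(\boldsymbol x)}=\operatorname{tr}T_z^n=(1+o(1))\lambda(z)^n$. It follows that $\ln\lambda(z)$ is a nonnegative, nondecreasing, convex function of $\ln z$. Its derivative $\omega$ therefore tends to $0$ as $z\to0$. At $z=1$ we have $\lambda=q$ and both Perron vectors are constant, so (2) gives $\omega(1)=1-1/Q$. Being analytic, nondecreasing and nonconstant, $\omega$ is strictly increasing. This proves the claims about $\omega$, the concavity and the maximizer in (4). The maximum is positive because the expression is strictly concave in $\ln z$, vanishes at $z=1$, and is maximal at some $z<1$.

It remains to find the growth rate of $V(n,\delta)$. For $z\le1$,
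$$V(n,\delta)\le z^{-\delta n}\operatorname{tr}T_z^n.$$
For the reverse bound, take $z$ with $\omega(z)<\delta$ and let $0<\epsilon<\delta-\omega(z)$. Give $\boldsymbol x$ probability $z^{W(\boldsymbol x)}/\operatorname{tr}T_z^n$. Then $n^{-1}\ln\mathbb Ee^{tW}$ tends to $\ln\lambda(ze^t)-\ln\lambda(z)$, whose derivative at $t=0$ is $\omega(z)$. Chernoff's bound shows that $|W/n-\omega(z)|\le\epsilon$ with probability tending to $1$. Hence, for large $n$,
$$V(n,\delta)\ge\tfrac12\,z^{-(\omega(z)-\epsilon)n}\operatorname{tr}T_z^n.$$
Letting $\epsilon\to0$ and then $\omega(z)\to\delta$ proves (4). ∎

## Appendix B: Proof of Lemma 2

Write $u=u_\theta$. Let $S$ be the set of indices of the zero blocks of $\boldsymbol x$, and let $s=|S|$.

If $f\ne0$ and $\operatorname{ev}(f)=\boldsymbol x$, then $f(P_j)=0$ exactly for $j\in S$. Given $D$ and such an $f$, the probability over the multipliers that $\operatorname{ev}(f)=\boldsymbol x$ is $(Q-1)^{s-N}$. The divisor
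$$G=(f)+D-\sum_{j\in S}P_j$$
is effective, has degree $d-s$, and avoids every $P_j$ with $j\notin S$. It determines the class of $D$, hence $D$ itself, and then $f$ up to a nonzero scalar. Let $M$ be the number of effective divisors of degree $d-s$ that avoid those $N-s$ places. The expectation in the lemma is at most
$$\frac{Q-1}h\,(Q-1)^{s-N}M. \tag{13}$$

Put $t=u/Q$ and $t_0=(1-1/N)/Q$, so that $t\le t_0<1/Q$. By the Euler product in (5), $M$ is the coefficient of degree $d-s$ in the series $Z(t)(1-t)^{N-s}$, and is $0$ if $d<s$. Both this series and $Z(t)(1-t)^N$ have nonnegative coefficients. Therefore
$$M\le t^{s-d}(1-t)^{-s}\,Z(t_0)(1-t_0)^N. \tag{14}$$

Since $|\alpha_j|=\sqrt Q$ and $Q\ge4$,
$$\frac{|1-\alpha_jt_0|}{|1-\alpha_j/Q|}\le1+\frac1{N(\sqrt Q-1)}\le1+\frac1N .$$
So $L(t_0)\le hQ^{-g}e^{2g/N}$. We also have
$$\frac1{1-Qt_0}=N,\qquad\frac1{1-t_0}\le\frac Q{Q-1},\qquad(1-t_0)^N\le e\,(1-1/Q)^N.$$
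Together with (5), these give
$$\frac{Q-1}h\,Z(t_0)(1-t_0)^N\le QNe^{1+2g/N}\,Q^{-g-N}(Q-1)^N. \tag{15}$$

By (13)–(15), the expectation is at most
$$QNe^{1+2g/N}\,Q^{-g-N}\,t^{-d}\left(\frac{(Q-1)t}{1-t}\right)^{s}.$$
Finally, $t^{-d}=Q^du^{-d}$ and $(Q-1)t/(1-t)=y_\theta$. ∎

## References

[1] Y. Cassuto and M. Blaum, "Codes for symbol-pair read channels," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[2] E. Yaakobi, J. Bruck, and P. H. Siegel, "Constructions and decoding of cyclic codes over $b$-symbol read channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] Y. Cassuto and S. Litsyn, "Symbol-pair codes: Algebraic constructions and asymptotic bounds," in *Proc. IEEE ISIT*, 2011.

[4] S. Song and T. Fujiwara, "Sphere packing bound and Gilbert–Varshamov bound for $b$-symbol read channels," *IEICE Trans. Fundamentals*, vol. E101-A, 2018.

[5] S. Liu, C. Xing, and C. Yuan, "List decodability of symbol-pair codes," arXiv:1806.08992.

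[6] Y. M. Chee, L. Ji, H. M. Kiah, C. Wang, and J. Yin, "Maximum distance separable codes for symbol-pair read channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] O. Elishco, R. Gabrys, and E. Yaakobi, "Bounds and constructions of codes over symbol-pair read channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] S. Horii, T. Matsushima, and S. Hirasawa, "Linear programming decoding of binary linear codes for symbol-pair read channels," arXiv:1508.01640.

[9] M. A. Tsfasman, S. G. Vlăduţ, and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, vol. 109, 1982.

[10] T. Jiang and A. Vardy, "Asymptotic improvement of the Gilbert–Varshamov bound on the size of binary codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] S. G. Vlăduţ, "An exhaustion bound for algebraic-geometric 'modular' codes," *Probl. Inf. Transm.*, vol. 23, 1987.

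[12] C. Xing, "Algebraic-geometry codes with asymptotic parameters better than the Gilbert–Varshamov and the Tsfasman–Vlăduţ–Zink bounds," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] G. L. Katsman, M. A. Tsfasman, and S. G. Vlăduţ, "Spectra of linear codes and error probability of decoding," in *Coding Theory and Algebraic Geometry*, Lecture Notes in Math. 1518, Springer, 1992.

[14] C. Thommesen, "The existence of binary linear concatenated codes with Reed–Solomon outer codes which asymptotically meet the Gilbert–Varshamov bound," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[15] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed., Springer, 2009.

[16] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[17] F. Jelinek, "Evaluation of expurgated bound exponents," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[18] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

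[19] P. Beelen, J. Rosenkilde, and G. Solomatov, "Fast decoding of AG codes," *IEEE Trans. Inf. Theory*, vol. 68, 2022.
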